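\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\lV}{\underline{V}}
\newcommand{\lb}{\underline{b}}
\newcommand{\Tot}{\mathsf{T}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\MOVI}{\texttt{MO-UCBVI}}

\title{Picky Customers Revisited: A Short Proof of the Regret Bound for Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online multi-objective reinforcement learning, where an adversary announces a preference over $d$ objectives before each episode. For an unknown Markov decision process with $S$ states, $A$ actions and horizon $H$, \citet{wu2021} bound the regret of their algorithm \MOVI{} over $K$ episodes by $\widetilde{\mathcal O}(\sqrt{\min\{d,S\}H^3SAK})$ with a Hoeffding bonus and by $\widetilde{\mathcal O}(\sqrt{\min\{d,S\}H^2SAK})$ with a Bernstein bonus. We give one short proof of both bounds, with the same logarithmic factors and a smaller lower order term. The proof rests on a single inequality, which sums \emph{empirical} variances along \emph{true} trajectories. True variances never appear, and the only external result used is the empirical Bernstein inequality.
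\end{abstract}

\section{Introduction}

In single-objective reinforcement learning (RL), an agent faces the same reward in every episode. In multi-objective RL (MORL), the reward is a vector, and each user weighs its coordinates according to a personal preference \citep{roijers2013}. A route planner, for instance, may serve a hurried customer and then a thrifty one on the same roads. \citet{wu2021} study the case of adversarial preferences. Their main theorem says that optimistic value iteration still competes with the best policy for \emph{each} customer, at the price of a factor $\sqrt{\min\{d,S\}}$ in the regret.

Their proof uses six good events and nine lemmas. The preferences account for little of this, since a covering argument handles them. Most of the work goes into two difficulties that are shared with single-objective RL:
\begin{enumerate}
\item[(i)] the bonuses contain variances under the empirical model, while trajectories follow the true one;
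\item[(ii)] the bonuses and the value estimates are defined in terms of each other.
\end{enumerate}
In this work we resolve both with one short lemma.

\textbf{Contribution (i).}
The usual treatment of the first difficulty replaces empirical variances by true ones and then applies the law of total variance. We instead apply the empirical Bernstein inequality to the \emph{square} of a function. The resulting error is controlled by the empirical variance that we are trying to bound, so it can be absorbed at once, and the rest telescopes (Lemma~\ref{lem:variance}). Applied to the gap between the estimated and optimal values, the same lemma bounds the error caused by reusing data.

\textbf{Contribution (ii).}
For the second difficulty, we observe that bonuses only push the upper estimate up and the lower estimate down. These one-sided relations are all that Lemma~\ref{lem:variance} needs, so it bounds the total variance of each estimate \emph{whatever the size of the bonuses}. We therefore never have to show that the two estimates approach each other, and there is no recursive inequality for the regret to solve.

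As a by-product, the lower order terms of \citet{wu2021}, which are $H^2S^2A$ and $H^{2.5}S^2A$ up to logarithms, both improve to $HS^2A+H^2SA$.

\paragraph{Paper Layout.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:online} states the problem, the algorithm and the theorem. Section~\ref{sec:related} credits earlier work and compares proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

We consider a Markov decision process with $S$ states $\Scal$, $A$ actions $\Acal$, horizon $H$ and initial state $x_1$. The transition kernel $\Pbb(\cdot\mid x,a)$ is stationary and unknown. The vector rewards $\mathbf r_h:\Scal\times\Acal\to[0,1]^d$ are known. A preference $w\in\Wcal:=\{w\in[0,1]^d:\|w\|_1=1\}$ gives the scalar rewards $r_h=\langle w,\mathbf r_h\rangle\in[0,1]$.

For $f:\Scal\to\mathbb R$, let $\Pbb f$ be the function $(x,a)\mapsto\sum_y\Pbb(y\mid x,a)f(y)$, and similarly for other kernels. Let $V^\pi_h(x;w)$ be the expected scalar reward that a policy $\pi$ collects in steps $h,\dots,H$ starting from $x$. The optimal values lie in $[0,H]$ and satisfy
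\[
Q^*_h=r_h+\Pbb V^*_{h+1},\qquad V^*_h(x)=\max_aQ^*_h(x,a),\qquad V^*_{H+1}=0,
\]
where the argument $w$ is suppressed. We write $\land$ for the minimum and $\lor$ for the maximum.

\section{Online MORL}\label{sec:online}

\paragraph{Problem Setups.}
Before episode $k\le K$, an adversary reveals a preference $w^k\in\Wcal$, which may depend on $\Pbb$ and on the past. The agent picks a policy $\pi^k$, runs it from $x_1$, and observes the transitions $(x^k_h,a^k_h,x^k_{h+1})_{h=1}^H$. Its regret is
\[
\regret(K):=\sum_{k=1}^K\Bigl(V^*_1(x_1;w^k)-V^{\pi^k}_1(x_1;w^k)\Bigr).
\]

\subsection{The Online Algorithm}

Let $N^k(x,a)$ count the visits to $(x,a)$ before episode $k$. Let $\hP^k(\cdot\mid x,a)$ be the empirical distribution of the states that followed those visits, or the uniform distribution if there were none. Define the following functions of $(x,a)$:
\[
\hs^k(f):=\sqrt{\hP^kf^2-(\hP^kf)^2},\qquad
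\alpha^k:=1\land\frac{18m\iota}{N^k},\qquad
\text{where } m:=d\land S,\quad \iota:=\log\frac{HSAK}{\delta}.
\]
We read $1/0$ as $\infty$. Algorithm~\ref{alg:online} contains both variants of \MOVI. For a constant $c\ge3$, their bonuses are
\begin{align}
\text{Hoeffding:}\qquad b^k_h&:=cH\sqrt{\alpha^k};\label{eq:hoeff}\\
\text{Bernstein:}\qquad b^k_h&:=c\sqrt{\alpha^k}\,\bigl(\hs^k(V^k_{h+1})+\hs^k(V^k_{h+1}-\lV^k_{h+1})\bigr)+cH\alpha^k,\label{eq:bern}\\
\lb^k_h&:=c\sqrt{\alpha^k}\,\bigl(\hs^k(\lV^k_{h+1})+\hs^k(V^k_{h+1}-\lV^k_{h+1})\bigr)+cH\alpha^k.\notag
\end{align}
These are the bonuses of \citet{wu2021}, whose pseudocode specifies them up to absolute constants. Capping $\alpha^k$ at $1$ does not change the algorithm. When the cap is active, the bonuses are at least $H$ with or without it, so the updates are clipped to $H$ and $0$ in either case.

\begin{algorithm}[ht]
\caption{\MOVI{} \citep{wu2021}}\label{alg:online}
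\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE receive $w^k$, and set $r_h=\langle w^k,\mathbf r_h\rangle$ and $V^k_{H+1}=\lV^k_{H+1}=0$
\FOR{step $h=H,\dots,1$}
\STATE $Q^k_h=H\land\bigl(r_h+b^k_h+\hP^kV^k_{h+1}\bigr)$
\STATE $\pi^k_h(x)\in\arg\max_aQ^k_h(x,a)$ and $V^k_h(x)=\max_aQ^k_h(x,a)$
\STATE (Bernstein variant only) $\lV^k_h(x)=0\lor\bigl(r_h-\lb^k_h+\hP^k\lV^k_{h+1}\bigr)(x,\pi^k_h(x))$
\ENDFOR
\STATE run $\pi^k$ and record its $H$ transitions
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Throughout, $\lesssim$ hides a factor that depends only on $c$.

\begin{thm}[Regret bounds for \MOVI]\label{thm:main}
Let $K\ge3$ and $\delta\in(0,1)$, and put $R_0:=HS^2A\iota^2+H^2(SA+\iota)$. Against any adversary, each of the following holds with probability at least $1-\delta$:
\begin{itemize}
\item with the Hoeffding bonus, $\ \regret(K)\lesssim\sqrt{\min\{d,S\}\cdot H^3SAK\,\iota}+R_0$;
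\item with the Bernstein bonus, $\ \regret(K)\lesssim\sqrt{\min\{d,S\}\cdot H^2SAK\,\iota^2}+R_0$.
\end{itemize}
\end{thm}

\begin{rmk}
For large $K$ the first terms dominate, which gives Theorem~1 of \citet{wu2021}. Since $R_0\le3H^2S^2A\iota^2$, the lower order term is also at least as good as the two in their appendix. We have not tried to match the numerical constants chosen there for the bonuses. The proof applies to any other constants for which \eqref{eq:b-lower} below holds.
\end{rmk}

\begin{rmk}
\citet{wu2021} define the norm in their Bernstein bonus as a standard deviation, and we follow that definition. Their proof of optimism deduces $\hs^k(V^k-V^*)\le\hs^k(V^k-\lV^k)$ from $\lV^k\le V^*\le V^k$. This step is valid for an uncentered norm, but not for a standard deviation. Our proof does not need it. In fact, we use nothing about $\lb^k_h$ except that it is nonnegative, so the theorem also covers the simpler algorithm with $\lV^k\equiv0$.
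\end{rmk}

\textbf{Proof Sketch of Theorem~\ref{thm:main}.}
(1) The empirical Bernstein inequality holds uniformly over the optimal value functions at a cost $m$, and over all bounded functions at a cost $S$.
(2) The first of these facts gives optimism, and the second gives the variance lemma.
(3) The variance lemma for $V^k-V^*$ bounds the regret of an episode by its expected bonus and a lower order term.
(4) The variance lemma for $H-V^k$ and $\lV^k$ bounds the expected Bernstein bonus.
(5) What remains depends only on the visit counts, and is summed by counting.

\section{Related Works}\label{sec:related}

\textbf{MORL.}
The problem, the algorithm, the leading terms in Theorem~\ref{thm:main} and the idea of covering the preferences are due to \citet{wu2021}. We do not revisit their lower bounds or their results on preference-free exploration. We also make no claim that the dependence on $d$ is optimal. \citet{wang2026} obtains a logarithmic dependence on $d$ with a generative model, and points out a normalization problem in their lower bound construction.

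\textbf{Single-Objective RL.}
Our outline is that of \citet{azar2017}: prove optimism, split the estimation error at $V^*$, and sum variances. \citet{wu2021} follow the version of \citet{zanette2019}, which tracks upper and lower estimates. \citet{zhang2021} show by a monotonicity argument that optimism needs no lower estimate, and they obtain the lower order term $HS^2A$. Lemma~\ref{lem:optimism} is a direct form of their observation.

The simplest earlier analysis that we know is that of \citet{lee2025}, and it is the natural one to combine with a cover of the preferences. It concerns a different algorithm, whose bonus contains no variance. In exchange, optimism holds only approximately, and the shortfall has to be tracked through the proof. We keep exact optimism and still work with only one kind of variance. We borrow from their work the use of a parameter $\lambda$ to separate variances from visit counts. More recently, \citet{zamir2026} removed the logarithmic factors from the leading term of the expected single-objective regret by a finer analysis.

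\textbf{Total Variance Bounds.}
Telescoping squares to bound a sum of variances is standard. It has been applied to the gap $V^k-V^*$, with true variances, by \citet{chen2021}, \citet{zhou2023}, \citet{lee2025} and \citet{zhou2026}. The expansion in the proof of Lemma~\ref{lem:variance}, including the term $(\hP-\Pbb)f^2$, appears in \citet{zhang2023}. There this term is bounded by a true variance, and the regret comes from a system of coupled inequalities. \citet{wang2026} uses a related one-sided bound, with variances taken under a second kernel, for discounted problems with a generative model. What we add is a form of the argument that involves only empirical variances, holds separately in each episode, and covers every variance in the regret proof.

\section{Conclusion}\label{sec:conclusion}

We have reproved both regret bounds for \MOVI{} and improved their lower order terms. Two applications of the empirical Bernstein inequality make the analysis of each episode deterministic, and one variance lemma does the rest. The preferences enter only through the size of a cover.

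\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Notations.}
Put $\kappa^k:=1\land(18S\iota/N^k)$, so that $\alpha^k\le\kappa^k$. Note that $\iota\ge\log(3/\delta)>1$. For functions $u_h$ of $(x,a)$, define their expected total along $\pi^k$ by
\[
\Tot^k[u_h]:=\Ebb_{\Pbb,\pi^k}\sum_{h=1}^Hu_h(x_h,a_h).
\]
The expectation is over a fresh trajectory of $\pi^k$ from $x_1$ in the true model, with everything known before episode $k$ held fixed. An inequality holds \emph{along $\pi^k$} if it holds at $(x,\pi^k_h(x))$ for all $x$ and $h$. For any functions $g_1,\dots,g_{H+1}$ of the state, telescoping gives
\begin{equation}\label{eq:telescope}
\Tot^k[\Pbb g_{h+1}-g_h]=\Ebb_{\Pbb,\pi^k}\,g_{H+1}(x_{H+1})-g_1(x_1).
\end{equation}
The standard deviation $\hs^k$ is a seminorm that vanishes on constants and is at most $\|\cdot\|_\infty$. For $f:\Scal\to[0,H]$,
\begin{equation}\label{eq:sd}
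\hs^k(f)^2\le H\,\hP^kf\qquad\text{and}\qquad\hs^k(f^2)\le2H\,\hs^k(f).
\end{equation}
The first inequality holds because $f^2\le Hf$. The second holds because $|f(y)^2-f(y')^2|\le2H|f(y)-f(y')|$, and a variance is half the mean squared difference of two independent copies.

\subsection{Good Events and Useful Lemmas}

\begin{fact}[{\citealp[Theorem~1]{audibert2009}}]
Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,H]$ with mean $\mu$. Put $\bar X=\frac1n\sum_iX_i$ and $s^2=\frac1n\sum_i(X_i-\bar X)^2$. For every $t>0$, with probability at least $1-3e^{-t}$,
\[
|\bar X-\mu|\le s\sqrt{2t/n}+3Ht/n.
\]
\end{fact}

Define two events, in each of which the inequality is required for all $k$ and $(x,a)$:
\begin{align}
|(\hP^k-\Pbb)f|&\le\sqrt{\alpha^k}\,\hs^k(f)+H\alpha^k&&\text{for all }f=V^*_h(\cdot\,;w),\ h\le H+1,\ w\in\Wcal;\tag{$G_*$}\label{eq:Gstar}\\
|(\hP^k-\Pbb)f|&\le\sqrt{\kappa^k}\,\hs^k(f)+H\kappa^k&&\text{for all }f:\Scal\to[0,H].\tag{$G_{\rm all}$}\label{eq:Gall}
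\end{align}

\begin{lem}[Good events]\label{lem:events}
Each of \eqref{eq:Gstar} and \eqref{eq:Gall} holds with probability at least $1-\delta/3$.
\end{lem}

\begin{proof}
Let $j=m$ for the first class of functions and $j=S$ for the second. The case $V^*_{H+1}=0$ is trivial, and we ignore it. Each class has a deterministic $1/K$-net in $[0,H]^{\Scal}$, for the supremum norm, of size at most $H(2HSK)^j$. If $j=S$, round the values of $f$ down to multiples of $1/K$. If $j=d<S$, round the coordinates of $w$ down to multiples of $1/(HSK)$. This moves each reward by at most $1/(HK)$, and hence each optimal value by at most $1/K$.

Draw in advance an i.i.d.\ list of next states for each $(x,a)$, to be used in order. Then $\hP^k(\cdot\mid x,a)$ is the empirical distribution of the first $n=N^k(x,a)\le HK$ entries. Apply the Fact with $t=5j\iota$ to every pair $(x,a)$, every $1\le n\le HK$ and every function in the net. Since $2HSK\le e^{2\iota}$ and $e^\iota\ge3H$, the total failure probability is at most
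\[
HSAK\cdot H(2HSK)^j\cdot3e^{-5j\iota}\le3\delta He^{(1-3j)\iota}\le3\delta He^{-2\iota}\le\delta/3.
\]
Suppose that no failure occurs. If $n\le18j\iota$, the claimed inequality is trivial, because its right side is at least $H$. Otherwise, passing from the net to $f$ costs at most $2/K$ on the left and $1/K$ on the right. As $1/K\le H/n$,
\[
|(\hP^k-\Pbb)f|\le\sqrt{\frac{10j\iota}{n}}\;\hs^k(f)+\frac{15Hj\iota}{n}+\frac{3H}{n}
\le\sqrt{\frac{18j\iota}{n}}\;\hs^k(f)+\frac{18Hj\iota}{n}.\qedhere
\]
\end{proof}

The next lemma is a standard counting argument; its first step is as in \citet[Lemma~F.4]{dann2017}.

\begin{lem}[Sum over episodes]\label{lem:count}
Fix a nonincreasing $\rho:\{0,1,\dots\}\to[0,1]$, and let $M:=\lceil HK/(SA)\rceil$. With probability at least $1-\delta/3$,
\[
\sum_{k=1}^K\Tot^k[\rho(N^k)]\le2H(SA+\iota)+4SA\sum_{n=1}^M\rho(n).
\]
\end{lem}

\begin{proof}
Let $Y_k:=\frac1H\sum_h\rho(N^k(x^k_h,a^k_h))\in[0,1]$. Its mean given the past and $w^k$ is $\mu_k:=\Tot^k[\rho(N^k)]/H$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_k}$ is at most $e^{-\mu_k/2}$. Hence $\Ebb\exp\sum_k(\mu_k/2-Y_k)\le1$. By Markov's inequality, $\sum_k\mu_k\le2\sum_kY_k+2\iota$ with probability at least $1-\delta/3$.

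At the $i$-th visit to a pair, its count $N^k$ is at least $i-H$. So the visits with $i\le H+M$ contribute at most $SA\bigl(H+\sum_{n=1}^M\rho(n)\bigr)$ to $H\sum_kY_k$. The other visits contribute at most $HK\rho(M)\le SA\sum_{n=1}^M\rho(n)$.
\end{proof}

From now on we assume \eqref{eq:Gstar} and \eqref{eq:Gall}. While discussing a single episode, we drop the index $k$ and write $V^*_h$ for $V^*_h(\cdot\,;w^k)$. The following lemma is the key step.

\begin{lem}[Total empirical variance]\label{lem:variance}
Let $f_1,\dots,f_{H+1}:\Scal\to[0,H]$ and $u_h\ge0$ satisfy
\[
f_h\le\hP f_{h+1}+u_h+\sqrt\kappa\,\hs(f_{h+1})\qquad\text{along }\pi.
\]
Then
\[
\Tot[\hs(f_{h+1})^2]\le2\|f_{H+1}\|_\infty^2+4H\,\Tot[u_h]+18H^2\,\Tot[\kappa].
\]
\end{lem}

\begin{proof}
Write $s=\hs(f_{h+1})$ and expand
\[
s^2=\bigl(\Pbb f_{h+1}^2-f_h^2\bigr)+\bigl(f_h^2-(\hP f_{h+1})^2\bigr)+(\hP-\Pbb)f_{h+1}^2.
\]
Along $\pi$, the second term is at most $2H(u_h+\sqrt\kappa\,s)$, by the hypothesis and $0\le f_h+\hP f_{h+1}\le2H$. The third is at most $2H\sqrt\kappa\,s+H^2\kappa$, by \eqref{eq:Gall} for $f_{h+1}^2/H$ and \eqref{eq:sd}. Since $4H\sqrt\kappa\,s\le s^2/2+8H^2\kappa$, we get
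\[
s^2\le2\bigl(\Pbb f_{h+1}^2-f_h^2\bigr)+4Hu_h+18H^2\kappa.
\]
Apply $\Tot$ and use \eqref{eq:telescope}.
\end{proof}

The algorithm keeps $V_h$ in $[0,H]$. Since $c\ge3$ and $\alpha\le1$, both bonuses \eqref{eq:hoeff} and \eqref{eq:bern} satisfy
\begin{equation}\label{eq:b-lower}
b_h\ge\sqrt\alpha\,\hs(V_{h+1})+2H\alpha.
\end{equation}
Put $D_h:=V_h-V^*_h$. Then \eqref{eq:Gstar}, the triangle inequality $\hs(V^*_{h+1})\le\hs(V_{h+1})+\hs(D_{h+1})$ and \eqref{eq:b-lower} give
\begin{equation}\label{eq:error}
|(\hP-\Pbb)V^*_{h+1}|\le b_h+\sqrt\alpha\,\hs(D_{h+1})-H\alpha.
\end{equation}
The next two lemmas use the two sides of this inequality.

\begin{lem}[Optimism]\label{lem:optimism}
For every $h$, we have $0\le D_h\le H$.
\end{lem}

\begin{proof}
The upper bound is clear, and $D_{H+1}=0$. Suppose that $D_{h+1}\ge0$. By \eqref{eq:sd}, $\sqrt\alpha\,\hs(D_{h+1})\le\sqrt{H\alpha\cdot\hP D_{h+1}}\le H\alpha+\hP D_{h+1}$. So \eqref{eq:error} yields
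\[
\bigl(r_h+b_h+\hP V_{h+1}\bigr)-Q^*_h=b_h+(\hP-\Pbb)V^*_{h+1}+\hP D_{h+1}\ge0.
\]
As $Q^*_h\le H$, it follows that $Q_h\ge Q^*_h$, and hence $D_h\ge0$.
\end{proof}

\begin{lem}[Per-episode regret]\label{lem:episode}
We have $V^*_1(x_1)-V^\pi_1(x_1)\le10\,\Tot[b_h]+20H\,\Tot[\kappa]$.
\end{lem}

\begin{proof}
Write $s_h=\hs(D_{h+1})$. Along $\pi$ we have $V_h\le r_h+b_h+\hP V_{h+1}$ and $V^*_h\ge r_h+\Pbb V^*_{h+1}$. Subtracting, and using \eqref{eq:error} and $\alpha\le\kappa$,
\[
D_h\le b_h+(\hP-\Pbb)V^*_{h+1}+\hP D_{h+1}\le\hP D_{h+1}+2b_h+\sqrt\kappa\,s_h.
\]
So Lemma~\ref{lem:variance} gives $\Tot[s_h^2]\le8H\,\Tot[b_h]+18H^2\,\Tot[\kappa]$. Next, by \eqref{eq:error} and by \eqref{eq:Gall} for $D_{h+1}$, along $\pi$,
\begin{align*}
V_h-r_h-\Pbb V_{h+1}&\le b_h+(\hP-\Pbb)V^*_{h+1}+(\hP-\Pbb)D_{h+1}\\
&\le2b_h+2\sqrt\kappa\,s_h+H\kappa\;\le\;2b_h+s_h^2/H+2H\kappa.
\end{align*}
Apply $\Tot$. The right side becomes at most $10\,\Tot[b_h]+20H\,\Tot[\kappa]$. By \eqref{eq:telescope}, the left side becomes $V_1(x_1)-V^\pi_1(x_1)$, and $V_1\ge V^*_1$ by Lemma~\ref{lem:optimism}.
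\end{proof}

For each variant we now apply Lemma~\ref{lem:count} once. Together with Lemma~\ref{lem:events}, this makes the total failure probability at most $\delta$. We view $\alpha$ and $\kappa$ as nonincreasing functions of the count $n$, and use $\sum_{n=1}^M1/n\le1+\log(HK)\le2\iota$.

\subsection{Proof of the Hoeffding Variant}

Take $\rho:=\sqrt\alpha\lor\kappa$. Then $\sum_{n=1}^M\rho(n)\lesssim\sqrt{m\iota M}+S\iota^2$, and $SA\sqrt M\le\sqrt{HSAK}+SA$. By \eqref{eq:hoeff} and Lemmas~\ref{lem:episode} and~\ref{lem:count},
\[
\regret(K)\lesssim H\sum_{k=1}^K\Tot^k[\rho(N^k)]
\lesssim H^2(SA+\iota)+\sqrt{mH^3SAK\iota}+HS^2A\iota^2.
\]
This is the first claim of Theorem~\ref{thm:main}.\qed

\subsection{Proof of the Bernstein Variant}

Let $\lambda:=\sqrt{mSA\iota^2/K}$, so that $\lambda HK=\sqrt{mH^2SAK\iota^2}$. If $\lambda>1$, the claim follows from $\regret(K)\le HK$. So assume $\lambda\le1$, and take $\rho:=\kappa\lor\bigl(1\land(\alpha/\lambda)\bigr)$.

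Because rewards lie in $[0,1]$ and bonuses are nonnegative, the updates of Algorithm~\ref{alg:online} give, along $\pi$,
\[
H-V_h\le\hP(H-V_{h+1})\qquad\text{and}\qquad0\le\lV_h\le\hP\,\lV_{h+1}+1.
\]
In particular, $\lV_h\le H+1-h$. Apply Lemma~\ref{lem:variance} to $H-V_h$ with $u_h=0$, and to $\lV_h$ with $u_h=1$:
\begin{equation}\label{eq:total}
\Tot\bigl[\hs(V_{h+1})^2+\hs(\lV_{h+1})^2\bigr]\le6H^2+36H^2\,\Tot[\kappa].
\end{equation}
For every $s\in[0,H]$ we have $\sqrt\alpha\,s\le\lambda s^2/H+H\rho$. This is the AM--GM inequality if $\alpha\le\lambda$, and otherwise $\rho=1$. Also $\alpha\le\rho$. So \eqref{eq:bern} and the triangle inequality for $\hs$ give
\[
b_h\le2c\sqrt\alpha\,\bigl(\hs(V_{h+1})+\hs(\lV_{h+1})\bigr)+cH\alpha
\le\frac{2c\lambda}{H}\bigl(\hs(V_{h+1})^2+\hs(\lV_{h+1})^2\bigr)+5cH\rho.
\]
By \eqref{eq:total} and $\kappa\le\rho$, we obtain $\Tot[b_h]\lesssim\lambda H+H\,\Tot[\rho]$. Finally, $\rho(n)\le18\iota(S+m/\lambda)/n$, so Lemmas~\ref{lem:episode} and~\ref{lem:count} yield
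\begin{align*}
\regret(K)&\lesssim\lambda HK+H\sum_{k=1}^K\Tot^k[\rho(N^k)]\\
&\lesssim\lambda HK+H^2(SA+\iota)+HSA\iota^2\Bigl(S+\frac m\lambda\Bigr)
=2\sqrt{mH^2SAK\iota^2}+R_0.
\end{align*}
This is the second claim of Theorem~\ref{thm:main}.\qed

\end{document}
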